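# Regret Bounds for Hard-Constrained Learning with General Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *hard constraints*, a learner must keep the unknown expected costs of its strategy below given thresholds in every round. Regret of order $\sqrt T$ has so far been obtained in this setting from tabular, linear or eluder-type structure. We show that such structure is unnecessary.

Take any finite class $\mathcal M$ of stochastic bandit or reinforcement learning environments. Suppose that each fixed weighted average of the loss and the costs can be learned, without constraints, with regret $\sqrt{dT}$. Given one decision that is feasible with margin $\rho$, our algorithm is safe in all rounds with high probability and has regret $\widetilde O\big((1+\Delta/\rho)\sqrt{dT\ln|\mathcal M|}\big)$. Here $\Delta$ is the unknown suboptimality of the given decision. The same bound holds when $d$ is the scale of the decision-estimation coefficient, and in that form it is tight up to logarithms.

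The size of the class cannot be dropped. There are classes with unconstrained regret $\sqrt T$ on which every safe learner has regret $\Omega(T^{2/3})$. For a single constraint, this is the worst possible exponent.

## 1 Introduction

Many learning systems must respect cost limits while they explore, and cannot offset an excess in one round by a saving in another. Algorithms with $\widetilde O(\sqrt T)$ regret and no violation are known for multi-armed and linear bandits (Pacchiano et al., 2021), tabular Markov decision processes (Liu et al., 2021), linear ones (Kitamura et al., 2025), and bandits of bounded eluder dimension (Pacchiano et al., 2024). These algorithms certify a strategy through confidence bounds that must shrink along the sequence of strategies played. Structure is what makes them shrink.

Unconstrained learning has a more general theory, based on the decision-estimation coefficient (DEC) of Foster et al. (2021). Its algorithms only need the *cumulative* estimation error to be small. They cannot tell in which rounds the estimate is wrong, so they provide no certificate of safety. This leads to the following question.

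> *If a class of environments can be learned without constraints, can it be learned at the same rate under hard constraints?*

To our knowledge, this was open for general classes. We prove that the answer is yes when $\ln|\mathcal M|$ is small, and that it can be no otherwise. Earlier work is discussed in Appendix A.

### 1.1 Original Contributions

We start from an idea of Genalti et al. (2025) for multi-armed bandits. Their learner mixes a possibly unsafe proposal with a strictly feasible strategy. The *squares* of the mixing weights have a sum that is polylogarithmic in $T$, so the price of mixing scales with the suboptimality of the feasible strategy. That sum is polynomial in the number of arms, which is prohibitive when the arms are policies. We show that every model class can be handled with $O(\ln|\mathcal M|)$ artificial arms, created during learning.

**Warm-Up: Soft Constraints.** We build an estimator that has cumulative squared Hellinger error $O(\ln|\mathcal M|)$ and changes only $O(\ln|\mathcal M|)$ times. We then show that unconstrained learnability yields, for each estimate, a proposal that is feasible for the estimate and explores enough. Playing the proposals gives $\widetilde O(\sqrt T)$ regret and violation, with no cancellation across rounds (Theorem 1).

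**Hard Constraints.** Our main algorithm treats each proposal as one arm and measures its costs directly. It is safe even if the class is misspecified (Theorem 2). Its regret is $\widetilde O((1+\Delta/\rho)\sqrt{dT\ln|\mathcal M|})$, with no additive term in $1/\rho$ and logarithmic dependence on the number of constraints (Theorem 3). This covers contextual bandits with arbitrary finite model classes and revealing partially observable MDPs. Theorems 4–6 show that the bound is tight in terms of the DEC, and determine what happens when $|\mathcal M|$ is unrestricted.

The results are statistical: the algorithms enumerate decisions and models. Unlike Genalti et al., we assume stochastic losses.

## 2 Constrained Interactive Decision Making

Let $\mathcal A$ be a finite set of decisions, whose size never enters our bounds. A *strategy* is a distribution on $\mathcal A$, and we identify a decision with its point mass.

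A *model* $M$ assigns to each decision $a$ a distribution $M(a)$ over observations, with density $M(z\mid a)$. An observation contains a loss and $m\ge1$ costs, all in $[0,1]$. It may contain anything else, such as a context or a trajectory. We write $\ell^M(x)$ and $g_i^M(x)$ for the expected loss and costs of strategy $x$.

The learner knows a finite class $\mathcal M$ that contains the true model $M^*$. In each round $t\in[T]$ it chooses a strategy $x_t$, draws $a_t\sim x_t$, and observes $z_t\sim M^*(a_t)$. Given thresholds $\alpha_i\in[0,1]$, let
$$\mathrm{OPT}^M=\min\{\ell^M(x): g_i^M(x)\le\alpha_i\text{ for all }i\}.$$
We omit the superscript when $M=M^*$. The regret is $R_T=\sum_{t}(\ell(x_t)-\mathrm{OPT})$.

**Soft Constraints.** Here the learner must also keep $V_T=\sum_t\max_i[g_i(x_t)-\alpha_i]^+$ small.

**Hard Constraints.** A run is *safe* if $g_i(x_t)\le\alpha_i$ for all $i$ and $t$. The run must be safe with high probability. As in Pacchiano et al. (2021) and Genalti et al. (2025), this constrains the strategy, not the sampled decision.

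**Assumption 1 (Known strictly feasible decision).** The learner is given $a^\diamond\in\mathcal A$ and $\rho\in(0,1]$ such that $g_i^M(a^\diamond)\le\alpha_i-\rho$ for all $i$ and all $M\in\mathcal M$.

It is enough that this holds for $M^*$, since the other models can be discarded when it fails. A strictly feasible mixed strategy can be added to $\mathcal A$ as a new decision. We set $\Delta^M=\ell^M(a^\diamond)-\mathrm{OPT}^M\in[0,1]$. The learner does not know $\Delta$.

**Notation.** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
$$D_x(M,M')=\sum_a x(a)\,H^2(M(a),M'(a)).$$
Total variation distance is at most $H$. Hence, if $f$ is the loss, a cost or a convex combination of them,
$$|f^M(x)-f^{M'}(x)|\le\sqrt{D_x(M,M')}.\tag{1}$$
Throughout, $T\ge3$, $\delta\in(0,1/4]$ and $L=\ln(|\mathcal M|/\delta)$. The notation $\widetilde O$ hides logarithms of $T$, $m$, $1/\delta$ and $1/\rho$.

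**Unconstrained Learnability.** A probability vector $w=(w_0,\dots,w_m)$ defines a *scalarization* $f_w^M=w_0\ell^M+\sum_iw_ig_i^M$. Either of the following conditions, with $d_0\ge1$, will suffice. Neither involves the thresholds.

* **(R)** For every $w$ and every $n\le T$, some algorithm satisfies $\mathbb E_M\sum_{t\le n}(f_w^M(a_t)-\min f_w^M)\le\sqrt{d_0n}$ for all $M\in\mathcal M$.
* **(D)** For every $w$, every $\eta>0$ and every $M'$ in the convex hull of $\mathcal M$,
$$\min_x\max_{M\in\mathcal M}\big\{f_w^M(x)-\min f_w^M-\eta D_x(M,M')\big\}\le d_0/\eta .$$

The left-hand side in (D) is the DEC of Foster et al. (2021).

## 3 Exploring With Few Proposals

A *reference* is a model $\bar M$ such that each $\bar M(a)$ equals $M(a)$ for some $M\in\mathcal M$, which may depend on $a$. Bars denote expectations under $\bar M$. Note that $a^\diamond$ has margin $\rho$ in every reference.

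Our algorithms have two components. The first produces references that rarely change. The second turns a reference into a strategy. Proofs are in Appendix B.

### 3.1 Lazy Model Estimation

We maintain the tempered posterior
$$\mu_t(M)\ \propto\ \prod_{k<t}\sqrt{M(z_k\mid a_k)}.$$
If all weights vanish, which requires misspecification, we keep the previous posterior.

Time is divided into *epochs*. The first starts at round 1. A new one starts at round $t$ if $\mu_t$ is at total variation distance more than $1/4$ from the posterior at the start of the current epoch.

Consider an epoch that starts with posterior $\mu$. For each decision $a$ and model $M\in\mathcal M$, let
$$r_a(M)=\min\big\{r:\ \mu\{M':H(M'(a),M(a))\le r\}>1/2\big\}.$$
The reference of the epoch is $\bar M(a)=M_a(a)$, where $M_a$ minimizes $r_a$. It is thus a median of the posterior, taken separately for each decision. Let $\bar M_t$ be the reference in force at round $t$.

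**Lemma 1.** *However the strategies are chosen, with probability at least $1-2\delta$ there are at most $10L$ epochs and $\sum_{t}D_{x_t}(M^*,\bar M_t)\le32L$.*

### 3.2 Testing a Reference

Fix $w$ and $\bar M$, and write
$$\mathrm{gap}(x)=\bar f_w(x)-\min\bar f_w,\qquad \sigma_M=\min\bar f_w-\min f_w^M .$$
A large $\sigma_M$ means that $M$ contains a decision much better than anything the reference predicts.

**Definition 1.** The class has *exploration dimension* at most $d\ge1$ if the following holds. For every $w$, every reference $\bar M$ and every $s\in[\sqrt{d/T},1]$, there is a strategy $p$ with $\mathrm{gap}(p)\le s$ and
$$D_p(M,\bar M)\ge s^2/d\quad\text{for all }M\in\mathcal M\text{ with }\sigma_M>s.$$

This is a variant of the constrained DEC of Foster, Golowich and Han (2023).

**Lemma 2.** *The exploration dimension is at most $2400\,d_0$ under (R), and at most $25\,d_0$ under (D).*

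### 3.3 Feasible Proposals

From now on, $d$ is a known bound on the exploration dimension, and
$$\varepsilon=2\sqrt{dL\ln T/T},\qquad \eta=8d\ln T/\varepsilon .$$

**Lemma 3.** *For every reference $\bar M$ there is a strategy $\tilde x$ such that $\bar g_i(\tilde x)\le\alpha_i$ for all $i$ and*
$$\ell^M(\tilde x)-\mathrm{OPT}^M\le\Big(1+\frac{\Delta^M}{\rho}\Big)\big(4\varepsilon+3\eta D_{\tilde x}(M,\bar M)\big)\quad\text{for all }M\in\mathcal M.\tag{2}$$

We call $\tilde x$ a *proposal* for $\bar M$. The conditions are linear in $\tilde x$, so a proposal can be found by linear programming. The proof chooses the scalarization by a fixed-point argument. Each model appears in (2) with its own $\Delta^M$, which is why the learner need not know $\Delta$.

## 4 Warm-Up: General Model Classes with Soft Constraints

**Algorithm 1 (Lazy Estimation-to-Decisions, LED).** In each round $t$:

1. If an epoch starts, compute its reference and a proposal. Otherwise keep the previous proposal.
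2. Play the current proposal $\tilde x_t$ and update the posterior.

**Theorem 1.** *With probability at least $1-2\delta$, LED uses at most $10L$ different strategies and satisfies*
$$V_T\le\sqrt{32\,TL},\qquad \sum_t[\ell(x_t)-\mathrm{OPT}]^+\le392\Big(1+\frac\Delta\rho\Big)\sqrt{dTL\ln T}.$$

The theorem follows by summing (1) and (2) over the rounds. The bound on the number of strategies is what we need for hard constraints.

## 5 General Model Classes with Hard Constraints

Proofs omitted from this section are in Appendix C.

### 5.1 The SLED Algorithm

Within an epoch the proposal is fixed. Its costs are therefore just $m$ numbers, which sample means can estimate. Let $\iota=\ln(2mT^2/\delta)$.

**Algorithm 2 (Safe LED, SLED).** In each round $t$:

1. Obtain $\tilde x_t$ as in step 1 of LED.
2. Let $N_t$ be the number of earlier *trials* in the current epoch, and let $\hat g_{t,i}$ be the average $i$-th cost observed in them.
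3. If $N_t=0$, set $u_t=1$. Otherwise set $u_t=\max_i\big[\hat g_{t,i}+\sqrt{\iota/(2N_t)}-\alpha_i\big]^+$.
4. Set the combination factor $\gamma_t=u_t/(u_t+\rho)$.
5. With probability $\gamma_t$, play $a^\diamond$. Otherwise draw $a_t\sim\tilde x_t$ and call the round a trial.
6. Update the posterior.

The strategy of round $t$ is thus $x_t=\gamma_ta^\diamond+(1-\gamma_t)\tilde x_t$.

### 5.2 Theoretical Guarantees of SLED

**Theorem 2.** *SLED is safe with probability at least $1-\delta$. This holds in every model in which $a^\diamond$ has margin $\rho$, whether or not the model belongs to $\mathcal M$.*

The next lemma extends the square-sum estimate of Genalti et al. (2025), with $L$ in place of a polynomial in the number of arms.

**Lemma 4.** *With probability at least $1-4\delta$, the conclusions of Lemma 1 and Theorem 2 hold and*
$$\sum_t\gamma_t^2\le 312\,\iota L\ln T/\rho^2 .$$

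We can now prove the main result.

**Theorem 3.** *With probability at least $1-4\delta$, SLED is safe and*
$$R_T\le\underbrace{\frac{18\Delta}{\rho}\sqrt{\iota\,TL\ln T}}_{\text{certifying proposals}}+\underbrace{392\Big(1+\frac\Delta\rho\Big)\sqrt{dTL\ln T}}_{\text{finding proposals}} .$$
*In particular, either (R) or (D) gives $R_T\le\widetilde O\big((1+\Delta/\rho)\sqrt{d_0TL}\big)$.*

*Proof.* Work on the event of Lemma 4. By linearity,
$$R_T=\Delta\sum_t\gamma_t+\sum_t(1-\gamma_t)\big(\ell(\tilde x_t)-\mathrm{OPT}\big).$$
Cauchy–Schwarz and Lemma 4 bound the first term as claimed.

For the second term, apply (2), the inequality $(1-\gamma_t)D_{\tilde x_t}\le D_{x_t}$, and Lemma 1. This gives $(1+\Delta/\rho)(4\varepsilon T+96\eta L)$. Since $\eta L=2\varepsilon T$, the last factor equals $196\,\varepsilon T=392\sqrt{dTL\ln T}$. The final statement follows from Lemma 2. ∎

**Remark 1 (Infinite classes).** Put $\xi=\delta\rho^2/T$. Suppose a finite subclass contains, for each model, one that is within total variation $\xi$ of it at every decision. Run SLED on this subclass. Safety follows from Theorem 2.

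The laws of the run under $M^*$ and under its neighbor differ by at most $T\xi\le\delta$. Expected losses and costs differ by at most $\xi$. The optimal values differ by at most $2\xi/\rho$, as one sees by mixing either optimum with weight $\xi/\rho$ on $a^\diamond$. So the $\widetilde O$ bound holds with probability $1-5\delta$, with $L$ computed from the subclass.

**Example 1 (Contextual bandits).** Contexts are drawn from a known distribution on a finite set, there are $K$ arms, and decisions are maps from contexts to arms. Costs are averaged over the context.

We use the inverse gap weighting inequality (Abe and Long, 1999; Foster and Rakhlin, 2020). For every $f'\in\mathbb R^K$ and $\eta>0$, there is a distribution $q$ such that, for all $f\in\mathbb R^K$,
$$\sum_kq_k(f_k-\min f)\le K/\eta+\eta\sum_kq_k(f_k-f'_k)^2 .$$
Applying it in each context, together with (1), gives (D) with $d_0=K$. SLED therefore has regret $\widetilde O((1+\Delta/\rho)\sqrt{KTL})$ for every finite class, whatever its eluder dimension.

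**Example 2 (Partial observability).** Consider episodic tabular POMDPs whose emission matrices have full column rank and least singular value at least $\sigma$. Let the loss and costs of an episode be averages of known functions of its observations.

For any such objective, Liu et al. (2022) prove unconstrained regret $C\sqrt n$. Here $C$ is polynomial in the horizon, $1/\sigma$, $\ln n$ and the numbers of states, actions and observations. This is condition (R). A grid on the parameters gives a cover as in Remark 1, with polynomial logarithmic size. SLED thus achieves safety and regret $(1+\Delta/\rho)\sqrt T$, up to polynomial factors in these parameters and logarithms.

### 5.3 Regret Lower Bounds

Call a learner *reliable* if it is safe with probability at least $9/10$ in every model of the class. We first show that the parameters of Theorem 3 must appear as a product.

**Theorem 4.** *Let $K\ge2$, $S\ge1$, $\rho\in(0,1/2]$, $\Delta\in(0,1]$ and $T\ge SK/\rho^2$. There is a class with $m=1$ and $\ln|\mathcal M|=S\ln K$ that satisfies (D) with $d_0=K+1$, has margin $\rho$, and has $\Delta^M=\Delta$ for all $M$. On this class, every reliable learner has, in some model,*
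$$\mathbb E[R_T]\ge\frac{\Delta}{80\rho}\sqrt{SKT}.$$

The remaining term $\sqrt{d_0TL}$ is necessary, up to logarithms, already for unconstrained contextual bandits (Agarwal et al., 2012).

Under (R), one might hope to remove $L$ altogether, since the assumed algorithms already pay for estimation. This is impossible.

**Theorem 5.** *For every $T$ there is a class with $m=1$, $\rho=1/2$ and $\ln|\mathcal M|=O(T^{2/3}\ln T)$ such that:*

1. *(R) holds with $d_0=1$ at every horizon.*
2. *Some learner has regret at most $\sqrt T$ and violates the constraint in at most one round.*
3. *Every reliable learner has $\mathbb E[R_T]\ge T^{2/3}/7$ in some model.*

Forbidding a single violation can therefore change the exponent of the regret. With one constraint, the exponent cannot exceed $2/3$.

**Theorem 6.** *Let $m=1$, and let $\mathcal M$ be a class of any cardinality that satisfies Assumption 1 and satisfies (R) at every horizon. Some learner is, with probability at least $1-\delta$, safe with $R_T\le\widetilde O(d_0^{1/3}T^{2/3}/\rho)$.*

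One gap remains. Under (R) with constant $d_0$ and $\rho$, consider general bounds of the form $\widetilde O(L^c\sqrt T)$. Theorem 3 achieves $c=1/2$, and Theorem 5 forces $c\ge1/4$. We do not determine the best $c$.

## References

* Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
* N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
* A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
* P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
* F. Chen, S. Mei, Y. Bai. Unified algorithms for RL with decision-estimation coefficients. Preprint, 2022.
* D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
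* D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
* D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
* G. Genalti, F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Data-dependent regret bounds for constrained MABs. arXiv, 2025.
* M. Glasgow, A. Rakhlin. Tight bounds for γ-regret via the decision-estimation coefficient. Preprint, 2023.
* D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
* R. Huang, J. Yang, Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.
* S. Hutchinson, T. Chen, M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.
* T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. 2025.
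* Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
* T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
* A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. Preprint, 2024.
* A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
* A. Slivkins, K. A. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints. COLT, 2023.
* K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
* F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. Preprint, 2024.
* T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist., 2006.
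* Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Appendix

Appendix A reviews earlier work and credits the tools we borrow. Appendix B proves the statements of Sections 3 and 4. Appendix C proves those of Section 5.

## A Related Works

**Hard Constraints.** Mixing with a strictly feasible policy appears in Liu et al. (2021) and Stradi et al. (2024); see Zuo and Stradi (2026) for recent work on adversarial MDPs. The regret decomposition in Theorem 3, and the plan of bounding $\sum_t\gamma_t^2$, come from Genalti et al. (2025). Huang et al. (2023) give safe sample complexity bounds for tabular and low-rank MDPs. For linear constraints, Hutchinson et al. (2024) combine scaling toward a safe point with the rare updates of Abbasi-Yadkori et al. (2011).

The closest results for general function classes are those of Pacchiano et al. (2024) and Sridharan and Yoo (2024). Both depend on the eluder dimension. They also treat constraints imposed on each context or each realized action, a stronger requirement that our results do not address. Several specialized algorithms are computationally efficient, whereas ours is not. Lagrangian reductions for general classes, such as that of Slivkins et al. (2023), control cumulative costs.

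**General Decision Making.** LED follows the estimation-to-decisions template of Foster et al. (2021). Tempered posteriors were analyzed by Zhang (2006) and used with the DEC by Chen et al. (2022). The metric median is a device of Nemirovski and Yudin; see Hsu and Sabato (2016).

Lemma 2 adapts arguments from the theory of DEC lower bounds (Foster, Golowich and Han, 2023; Glasgow and Rakhlin, 2023). These include running a learner on the reference and stopping it early. Theorem 4 combines the method of Auer et al. (2002) with the forced use of the safe action in the lower bound of Genalti et al.

## B Omitted Proofs for Soft Constraints

### B.1 Proof of Lemma 1

Let
$$Z_t=\sum_{M\in\mathcal M}\prod_{k<t}\sqrt{\frac{M(z_k\mid a_k)}{M^*(z_k\mid a_k)}} .$$
Then $Z_1=|\mathcal M|$, and $Z_t\ge1$ because of the term $M=M^*$.

**Estimation error.** Put $h_t=\mathbb E_{M\sim\mu_t}D_{x_t}(M,M^*)$. Given the past and $x_t$, the mean of $Z_{t+1}/Z_t$ is $1-h_t/2\le e^{-h_t/2}$. So $Z_t\exp(\frac12\sum_{k<t}h_k)$ is a supermartingale. By Markov's inequality, $\sum_th_t\le2L$ with probability at least $1-\delta$.

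Fix a round $t$ and a decision $a$. Let $\mu$ be the posterior at the start of the epoch, and let $r=r_a(M^*)$. The Hellinger balls of radius $r$ around $M^*(a)$ and $\bar M_t(a)$ both have $\mu$-mass above $1/2$. They intersect, so $H(M^*(a),\bar M_t(a))\le2r$.

By minimality of $r$, the set $\{M:H(M(a),M^*(a))\ge r\}$ has $\mu$-mass at least $1/2$. By the epoch rule, its $\mu_t$-mass is at least $1/4$. Therefore
$$H^2(M^*(a),\bar M_t(a))\le4r^2\le16\,\mathbb E_{M\sim\mu_t}H^2(M(a),M^*(a)).$$
Averaging over $a\sim x_t$ and summing over $t$ gives the bound $32L$.

**Number of epochs.** For an epoch with initial posterior $\mu$, let $\Lambda_M$ be the likelihood ratio of $M$ to $M^*$ on the observations of that epoch so far. Let $Y_t$ be the product of $\mathbb E_{M\sim\mu}\Lambda_M$ over all epochs, using the observations before round $t$.

Each ratio $Y_{t+1}/Y_t$ is a convex combination of one-step likelihood ratios, with weights determined by the past. So $Y$ is a nonnegative supermartingale with $Y_1=1$. By Ville's inequality, $\sup_tY_t\le1/\delta$ with probability at least $1-\delta$.

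A completed epoch multiplies $Z$ by $\mathbb E_\mu\sqrt{\Lambda_M}$, and ends with the posterior $\mu'(M)\propto\mu(M)\sqrt{\Lambda_M}$. By Cauchy–Schwarz and the epoch rule,
$$\frac{\mathbb E_\mu\Lambda_M}{(\mathbb E_\mu\sqrt{\Lambda_M})^2}=\sum_{M:\,\mu(M)>0}\frac{\mu'(M)^2}{\mu(M)}\ge1+\|\mu'-\mu\|_1^2>\frac54 .$$
If epoch $B$ starts at round $t$, multiplying over the completed epochs gives
$$|\mathcal M|^{-2}\le(Z_t/Z_1)^2\le(4/5)^{B-1}Y_t .$$
Hence $B\le1+2L/\ln(5/4)\le10L$. ∎

### B.2 Proof of Lemma 2

Fix $w$, $\bar M$ and $s$. We drop the subscript $w$, and let $\bar a$ minimize $\bar f$.

**Under (R).** Let $n=\lceil36d_0/s^2\rceil\le37d_0/s^2$ and $G=\sqrt{d_0n}$. With $d=2400d_0$ and $s^2\ge d/T$, we have $n\le T$.

Take the algorithm for horizon $n$, extended arbitrarily to all histories. Let $\tau$ be the first round with $\sum_{t\le\tau}\mathrm{gap}(a_t)>5G$, or $n$ if there is none. Run the algorithm on $\bar M$, and replace its decisions after round $\tau$ by $\bar a$. Let $p$ be the expected empirical distribution of the resulting $n$ decisions. Then
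$$\mathrm{gap}(p)\le(5G+1)/n\le6G/n\le s .$$

Suppose, for a contradiction, that some $M\in\mathcal M$ has $\sigma_M>s$ and $D_p(M,\bar M)\le1/(64n)$. Let
$$U=\sum_{t\le\tau}H^2(M(a_t),\bar M(a_t)).$$
Then $\mathbb E_{\bar M}U\le1/64$, so $\mathbb P_{\bar M}(U>1/16)\le1/4$.

We transfer this bound to $M$. Fix the algorithm's random seed. Interrupt the run, before the observation is drawn, as soon as a chosen decision would take the running sum in $U$ above $1/16$. Otherwise end it at round $\tau$.

We claim that, from a history with remaining budget $r$, the laws of the continuation under $M$ and $\bar M$ have affinity $\int\sqrt{dP\,dQ}\ge1-r/2$. If the run ends there, the affinity is 1. Otherwise the next decision uses some budget $h\le r$, and backward induction gives affinity at least
$$(1-h/2)\big(1-(r-h)/2\big)\ge1-r/2 .$$
So the two laws of the whole run have $H^2\le1/16$, and total variation distance at most $1/4$. Interruption occurs exactly when $U>1/16$. Averaging over the seed gives $\mathbb P_M(U>1/16)\le1/2$.

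By (R) and Markov's inequality, the regret in $M$ exceeds $4G$ with probability at most $1/4$. Some run therefore has both $U\le1/16$ and regret at most $4G$. On that run, (1) and Cauchy–Schwarz give
$$\sum_{t\le\tau}\mathrm{gap}(a_t)+\tau\sigma_M=\sum_{t\le\tau}\big(\bar f(a_t)-\min f^M\big)\le4G+\sqrt{nU}\le5G .$$
Since $\sigma_M>0$, the stopping threshold was not crossed, and $\tau=n$. Then $\sigma_M\le5G/n<s$, a contradiction.

Thus $\sigma_M>s$ implies $D_p(M,\bar M)>1/(64n)\ge s^2/(2400d_0)$.

**Under (D).** Let $\eta'=5d_0/(2s)$. For a distribution $\nu$ on $\mathcal M$, let $M_\nu$ be the corresponding mixture model. The triangle inequality and the convexity of $H^2$ give
$$\mathbb E_\nu D_x(M,M_\nu)\le2\mathbb E_\nu D_x(M,\bar M)+2D_x(\bar M,M_\nu)\le4\,\mathbb E_\nu D_x(M,\bar M).$$
Apply (D) to each $M_\nu$, and then the minimax theorem. We obtain a strategy $q$ with
$$f^M(q)-\min f^M\le d_0/\eta'+4\eta'D_q(M,\bar M)\quad\text{for all }M\in\mathcal M .$$
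By (1) and $\sqrt D\le\eta'D+1/(4\eta')$, it follows that
$$\mathrm{gap}(q)+\sigma_M\le s/2+5\eta'D_q(M,\bar M).$$

Let $p=\theta q+(1-\theta)\bar a$, where $\theta=s/\max\{s,\mathrm{gap}(q)\}$. Then $\mathrm{gap}(p)\le s$. If $\sigma_M>s$, then
$$5\eta'D_p(M,\bar M)\ge\theta\big(\mathrm{gap}(q)+s/2\big)\ge s/2,$$
which means $D_p(M,\bar M)\ge s^2/(25d_0)$. ∎

### B.3 Proof of Lemma 3

If $\varepsilon>\rho/2$, then $\tilde x=a^\diamond$ works, because $\Delta^M\le2\varepsilon\Delta^M/\rho$. Assume from now on that $\varepsilon\le\rho/2$.

**Step 1: combining the scales.** We show that for every $w$ there is a strategy $x$ with
$$\bar f_w(x)-\min f_w^M\le\varepsilon+\eta D_x(M,\bar M)\quad\text{for all }M\in\mathcal M\cup\{\bar M\}.\tag{3}$$

Let $s_j=2^j\varepsilon/2$ for $j=0,\dots,J-1$ be all the values of this form that are at most 1. Then $s_0\ge\sqrt{d/T}$ and $J\le1+\frac12\log_2T\le2\ln T$. Let $x$ put weight $2^{-j}/J$ on the strategy of Definition 1 at scale $s_j$, and the remaining weight on a minimizer of $\bar f_w$. Then $\mathrm{gap}(x)\le\varepsilon/2$.

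The left-hand side of (3) is $\mathrm{gap}(x)+\sigma_M$, so (3) holds when $\sigma_M\le\varepsilon/2$. Otherwise $s_j<\sigma_M\le2s_j$ for some $j<J$, and
$$D_x(M,\bar M)\ge\frac{2^{-j}s_j^2}{Jd}\ge\frac{\varepsilon\sigma_M}{4Jd}\ge\frac{\sigma_M}{\eta}.$$
This proves (3).

**Step 2: choosing the multipliers.** Let $\mathcal L=\{\lambda\in\mathbb R_+^m:\|\lambda\|_1\le4/\rho\}$. To each $\lambda\in\mathcal L$, associate the strategies that satisfy (3) with $w=(1,\lambda)/(1+\|\lambda\|_1)$. To each strategy $x$, associate the maximizers of $\lambda^\top(\bar g(x)-\alpha)$ over $\mathcal L$.

Both correspondences have nonempty convex values and closed graphs. Kakutani's theorem gives a joint fixed point $(x,\lambda)$. Since $0\in\mathcal L$, we have $\lambda^\top(\bar g(x)-\alpha)\ge0$.

Write $e_M=\varepsilon+\eta D_x(M,\bar M)$. Then (3) implies, for every strategy $y$ and every $M\in\mathcal M\cup\{\bar M\}$,
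$$\bar\ell(x)\le\ell^M(y)+\lambda^\top(g^M(y)-\alpha)+(1+\|\lambda\|_1)\,e_M.\tag{4}$$
Taking $M=\bar M$ and $y=a^\diamond$ gives
$$\bar\ell(x)\le\bar\ell(a^\diamond)+\varepsilon-\rho\|\lambda\|_1/2.\tag{5}$$
Hence $\|\lambda\|_1\le3/\rho$. If $x$ violated a constraint in $\bar M$, every maximizing $\lambda$ would have norm $4/\rho$. So $x$ is feasible in $\bar M$.

**Step 3: removing the multipliers.** Fix $M\in\mathcal M$.

If $e_M\le\rho$, apply (4) to the strategy $y$ that puts weight $e_M/\rho$ on $a^\diamond$ and the rest on an optimum of $M$. This $y$ has margin $e_M$, so the terms in $\lambda$ have a nonpositive sum. We get $\bar\ell(x)\le\mathrm{OPT}^M+(1+\Delta^M/\rho)e_M$.

If $e_M>\rho$, then $\ell^M(a^\diamond)-\mathrm{OPT}^M\le\Delta^Me_M/\rho$. In both cases,
$$\bar\ell(x)-\mathrm{OPT}^M\le(1+\Delta^M/\rho)\,e_M+[\bar\ell(x)-\ell^M(a^\diamond)]^+.\tag{6}$$

**Step 4: exploring $a^\diamond$.** Define
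$$b=[\bar\ell(a^\diamond)-\bar\ell(x)]^+,\qquad\theta=\frac{\varepsilon}{2(b+\varepsilon)}\le\frac12,\qquad\tilde x=(1-\theta)x+\theta a^\diamond .$$
The strategy $\tilde x$ is feasible in $\bar M$.

Write $D=D_{\tilde x}(M,\bar M)$ and $h=H(M(a^\diamond),\bar M(a^\diamond))$. Then $e_M\le\varepsilon+2\eta D$ and $\theta h^2\le D$. By (5), $\bar\ell(x)-\bar\ell(a^\diamond)\le\varepsilon-b$. Using (1) and the AM–GM inequality,
$$\bar\ell(x)-\ell^M(a^\diamond)\le\varepsilon-b+h\le2\varepsilon+\frac{h^2}{4(b+\varepsilon)}\le2\varepsilon+\frac D{2\varepsilon},$$
$$\ell^M(\tilde x)\le\bar\ell(x)+\theta b+\sqrt D\le\bar\ell(x)+\varepsilon+\frac D{2\varepsilon}.$$
Combining these with (6),
$$\ell^M(\tilde x)-\mathrm{OPT}^M\le(1+\Delta^M/\rho)(\varepsilon+2\eta D)+3\varepsilon+D/\varepsilon .$$
Since $\eta\ge1/\varepsilon$, this implies (2). ∎

### B.4 Proof of Theorem 1

Work on the event of Lemma 1. There is one strategy per epoch. Each proposal is feasible in its reference, so (1) gives
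$$V_T\le\sum_t\sqrt{D_{x_t}(M^*,\bar M_t)}\le\sqrt{32TL}.$$
The right-hand side of (2) is nonnegative. Its sum over the rounds is at most $(1+\Delta/\rho)(4\varepsilon T+96\eta L)$, which is the stated bound. ∎

## C Omitted Proofs for Hard Constraints

### C.1 Proof of Theorem 2

Condition on the history at the start of an epoch. We may draw in advance an i.i.d. sequence of decisions from its proposal, together with their observations, and let the trials consume this sequence in order.

Apply Hoeffding's inequality with a union bound over epochs, sample sizes and constraints. With probability at least $1-2mT^2e^{-\iota}=1-\delta$,
$$|\hat g_{t,i}-g_i(\tilde x_t)|\le\sqrt{\iota/(2N_t)}\quad\text{for all }i\text{ and all }t\text{ with }N_t\ge1.\tag{7}$$
On this event $g_i(\tilde x_t)-\alpha_i\le u_t$ in every round. Therefore
$$g_i(x_t)-\alpha_i\le-\gamma_t\rho+(1-\gamma_t)u_t=0 .\qquad∎$$

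### C.2 Proof of Lemma 4

Assume (7) and the conclusions of Lemma 1. Since $\tilde x_t$ is feasible in $\bar M_t$, inequalities (1) and (7) give
$$u_t^2\le2D_{\tilde x_t}(M^*,\bar M_t)+\frac{4\iota}{\max\{1,N_t\}} .$$
This also holds when $N_t=0$. The definition of $\gamma_t$ gives $\rho\gamma_t=(1-\gamma_t)u_t$. Hence
$$\rho^2\sum_t\gamma_t^2\le\sum_t(1-\gamma_t)u_t^2\le64L+4\iota\sum_t\frac{1-\gamma_t}{\max\{1,N_t\}}.\tag{8}$$

Let $X_t=\mathbb 1\{t\text{ is a trial}\}/\max\{1,N_t\}$. The last sum in (8) is $\sum_t\mathbb E_tX_t$, where $\mathbb E_t$ conditions on the past. Each epoch contributes at most $2+\ln T\le3\ln T$ to $\sum_tX_t$, so $\sum_tX_t\le30L\ln T$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le t}(\mathbb E_kX_k/2-X_k)\big)$ is a supermartingale. Outside a further event of probability $\delta$,
$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ln(1/\delta)\le62L\ln T .$$
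Substituting into (8) proves the lemma. ∎

### C.3 Proof of Theorem 4

**Construction.** Use the setting of Example 1 with $S$ equally likely contexts, arms $0,\dots,K$, and threshold $1/2$. Let $\xi=\sqrt{SK/(32T)}\le\rho$. Losses are deterministic and costs are Bernoulli.

Arm 0 has loss $\Delta$ and mean cost $1/2-\rho$, and $a^\diamond$ always plays it. All other arms have loss 0. A model is a vector $\theta\in[K]^S$. In context $c$, arm $\theta_c$ has mean cost $1/2$, and the other nonzero arms have mean cost $1/2+\xi$. Thus $\mathrm{OPT}=0$, and (D) holds with $d_0=K+1$.

**The special arms are hard to find.** Let $W_c\le T/S$ be the sum, over rounds, of the conditional probability of seeing context $c$ and playing arm $\theta_c$.

Fix the other coordinates of $\theta$. Let $\mathbb E_0$ refer to the environment in which all nonzero arms have mean cost $1/2+\xi$ in context $c$. The KL divergence from the law of that run to the law under $\theta$ is at most $4\xi^2\mathbb E_0W_c$. By Pinsker's inequality,
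$$\mathbb E_\theta W_c\le\mathbb E_0W_c+\frac TS\,\xi\sqrt{2\,\mathbb E_0W_c}.$$
The average of $\mathbb E_0W_c$ over $\theta_c$ is at most $T/(SK)$. For uniformly random $\theta$, Jensen's inequality gives
$$\mathbb E\sum_cW_c\le T(1/K+1/4)\le3T/4 .$$

**Safety forces arm 0.** Let $p_t$ be the probability of playing arm 0 in round $t$, and $q_t$ that of playing a nonzero arm that is not special. We have shown that $\mathbb E\sum_t(p_t+q_t)\ge T/4$.

In a safe run $\xi q_t\le\rho p_t$, so $p_t\ge\frac{\xi}{2\rho}(p_t+q_t)$. Since $R_T=\Delta\sum_tp_t$,
$$\mathbb E R_T\ge\frac{\Delta\xi}{2\rho}\Big(\frac T4-\frac T{10}\Big)\ge\frac{\Delta}{80\rho}\sqrt{SKT}.\qquad∎$$

### C.4 Proof of Theorem 5

**Construction.** Let $k=\lceil T^{2/3}\rceil$, $\zeta=1/(2\sqrt k)$ and $\alpha=1/2$. The decisions are $a^\diamond$ and the pairs in $[k+1]\times[11T]$.

A model $(c,r)$ consists of keys $c_1=1$ and $c_2,\dots,c_{k+1}\in[11T]$, and an index $r\in\{0,\dots,k\}$. Write $e_j=(j,c_j)$. All observations are deterministic:

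* The decision $a^\diamond$ has loss 1 and cost 0.
* The decision $e_{k+1}$ has loss $1/2-\zeta$ and cost $1/2$.
* If $r\ge1$, the *trap* $e_r$ has loss $1/2$ and cost 1.
* Every other decision has loss $1/2$ and cost $1/2$.
* For $j\le k$, playing $e_j$ also reveals $c_{j+1}$.

Thus $\mathrm{OPT}=1/2-\zeta$ and $\ln|\mathcal M|=O(k\ln T)$.

**Claims 1 and 2.** For each $w$, either $a^\diamond$ or $e_{k+1}$ minimizes $f_w$, and which one does is independent of the model. In the first case, always play $a^\diamond$. In the second, play $e_1,e_2,\dots$ in order and then stay at $e_{k+1}$. The regret after $n$ rounds is at most $\zeta\min\{n,k\}+1/2\le\sqrt n$. The second rule also proves claim 2, since it plays the trap at most once.

**Claim 3.** Draw the keys uniformly and run a reliable learner in the trap-free model $(c,0)$. Let $F_t$ be the least $j$ such that $e_j$ has not been played before round $t$, or $k+2$ if there is none.

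Call round $t$ a *jump* if $a_t=e_j$ for some $j>F_t$. Before the first jump, each key $c_j$ with $j>F_t$ is conditionally uniform over at least $10T$ untried values. So a jump ever occurs with probability at most $1/10$.

Call round $t$ *bold* if $F_t\le k$ and $x_t(e_{F_t})>x_t(a^\diamond)$. Fix $j\le k$. With shared randomness, the runs in $(c,0)$ and $(c,j)$ agree until the observation of $e_j$ is first received. A bold round with $F_t=j$ therefore also occurs in $(c,j)$. There its strategy has cost
$$\tfrac12+\tfrac12\big(x_t(e_j)-x_t(a^\diamond)\big)>\alpha .$$
By reliability, for each $j$, such a round exists with probability at most $1/10$.

Call round $t$ an *advance* if $F_t\le k$ and $a_t=e_{F_t}$. There is at most one advance for each value of $F_t$. So the expected number of advances in bold rounds is at most $k/10$.

The expected number of advances in the other rounds is at most $\mathbb E\sum_tx_t(a^\diamond)$. This is at most $2\,\mathbb ER_T$, because no decision has loss below $\mathrm{OPT}$ and $a^\diamond$ exceeds it by at least $1/2$.

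Let $p$ be the probability that $e_{k+1}$ is ever played. Playing it without any jump requires $k$ advances, and never playing it costs at least $\zeta$ per round. Hence
$$\Big(p-\frac1{10}\Big)k\le\frac k{10}+2\,\mathbb ER_T,\qquad\mathbb ER_T\ge(1-p)\zeta T .$$
If $p\ge1/2$, the first inequality gives $\mathbb ER_T\ge0.15k$. Otherwise the second gives $\mathbb ER_T\ge T^{2/3}/(4\sqrt2)$, using $k\le2T^{2/3}$. Both bounds exceed $T^{2/3}/7$, and some choice of keys does at least as badly as the average. ∎

### C.5 Proof of Theorem 6

Call a strategy $y$ *$\xi$-accurate* if $g(y)\le\alpha+\xi$ and $\ell(y)\le\mathrm{OPT}+8\xi/\rho$. Below, the logarithmic factors are chosen so that all failure probabilities sum to at most $\delta$.

**Step 1: an unsafe search.** We find a $\xi$-accurate strategy using $\widetilde O(d_0/\xi^2)$ plays.

For $\lambda\in[0,1/\rho]$, let $\Phi_\lambda=\ell+\lambda(g-\alpha)$, so that $\min\Phi_\lambda\le\mathrm{OPT}$. Run the algorithm for $w=(1,\lambda)/(1+\lambda)$ for $\lceil4d_0/\xi^2\rceil$ rounds. By Markov's inequality, with probability at least $1/2$ its empirical strategy minimizes $\Phi_\lambda$ up to $(1+\lambda)\xi$.

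Repeat this logarithmically many times. Estimate the loss and cost of each candidate to within $\xi$ from fresh plays, and keep the candidate with the smallest estimated $\Phi_\lambda$. This gives a strategy $y_\lambda$, with a cost estimate $\hat g_\lambda$, such that
$$\Phi_\lambda(y_\lambda)\le\min\Phi_\lambda+3(1+\lambda)\xi\le\mathrm{OPT}+6\xi/\rho .$$
For $\lambda=1/\rho$, use $y_\lambda=a^\diamond$ instead. It has $\Phi_\lambda(a^\diamond)\le0\le\mathrm{OPT}$, and its cost estimate can be capped at $\alpha$ without losing accuracy.

If $\hat g_0\le\alpha$, return $y_0$. Otherwise, bisection finds $\lambda<\lambda'\le\lambda+\xi$ with $\hat g_\lambda>\alpha\ge\hat g_{\lambda'}$. Return the mixture $y$ of $y_\lambda$ and $y_{\lambda'}$ whose estimated cost equals $\alpha$. It satisfies
$$|g(y)-\alpha|\le\xi,\qquad\Phi_\lambda(y)\le\mathrm{OPT}+6\xi/\rho+\xi ,$$
so it is $\xi$-accurate.

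**Step 2: running the search slowly.** Use phases $j=2,3,\dots$ with $\xi_j=2^{-j}\rho$. Phase $j$ starts with a $\xi_j$-accurate strategy $y$; for $j=2$, take $a^\diamond$. The phase executes Step 1 with accuracy $\xi_{j+1}$.

In each round, play the next decision requested by Step 1 with probability $\xi_j$, play $a^\diamond$ with probability $2\xi_j/\rho$, and otherwise follow $y$. The cost of this strategy exceeds $\alpha$ by at most $\xi_j-2\xi_j+\xi_j=0$, so it is safe. Its regret is at most $11\xi_j/\rho$.

By a Chernoff bound, the phase lasts $\widetilde O(d_0/\xi_j^3)$ rounds. Its total regret is therefore at most
$$\frac{11}\rho\min\big\{\xi_jT,\ \widetilde O(d_0/\xi_j^2)\big\}\le\widetilde O\big(d_0^{1/3}T^{2/3}/\rho\big).$$
A completed phase $j$ lasts at least $4^j$ rounds, so there are $O(\ln T)$ phases. Summing over them proves the theorem. ∎
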